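# A Sample–Query Threshold for Learning Strongly Log-Concave Latent Energy-Based Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations $M$ and black-box energy evaluations $Q$ are needed to learn a latent energy-based model with a Gaussian decoder, when the negative joint log-density is strongly convex and smooth. Under these assumptions, Marks, Wang and Akyildiz prove that an interacting particle algorithm converges up to a bias caused by sampling the prior. We show that no efficient black-box method can remove this error. Let $d$ be the latent dimension and let $\rho d$ bound the second moment of the true prior. For any fixed condition number above one and all large $\rho$, estimating a single parameter to constant accuracy from well-specified data requires
$$MQ\min(M,Q)\ge(c\rho/\log\rho)^{d/2}.$$
The exponent is sharp. For a fixed number of parameters in a fixed ball, accuracy $\varepsilon$ is attainable once $MQ\min(M,Q)/\rho^{d/2}$ and $\min(M,Q)$ both exceed a polynomial in $2^d$, $\log\rho$ and $1/\varepsilon$.

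## 1 INTRODUCTION

A latent energy-based model (LEBM) combines an unnormalised prior with a decoder (Pang et al., 2020). Its likelihood gradient contains two intractable expectations, one under the posterior and one under the prior. Marks et al. (2025) handle the first with interacting particles and the second with short Langevin chains. Their algorithm, EBIPLA, converges quickly under strong convexity and smoothness if the prior expectation is supplied exactly. Otherwise their bound retains a term $\delta/\mu$, where $\delta$ is an assumed bound on the bias of the chains and $\mu$ is the convexity constant.

There are reasons to hope that this term can be removed. The sampler could be improved. The observations come from the model, so they might replace prior samples, just as large datasets replace particles in the bounds of Marks et al. One could also switch to a criterion that avoids the normalising constant. We quantify what all such approaches can achieve.

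**Contributions.** We count observations and energy queries, and keep the convexity and smoothness assumptions of Marks et al.

- Theorem 1 gives a lower bound on $MQ\min(M,Q)$ for every adaptive randomised algorithm. It holds with one unknown parameter, the identity decoder, well-specified data, and any fixed condition number above one.
- Corollary 1 shows that EBIPLA with exact prior expectations reaches accuracy $\varepsilon$ on our instances in $\widetilde{\mathcal O}(d/\varepsilon^2)$ iterations. Without those expectations, every algorithm with $M,Q\le e^d$ has worst-case error at least $c\sqrt d$.
- Theorem 2 gives an estimator with the matching exponent, for a fixed number of parameters in a fixed ball. With $M=\rho^{ad}$, $Q=\rho^{bd}$, $a,b>0$ and $\rho$ large, the threshold is $a+b+\min(a,b)=1/2$. Balanced budgets therefore need only the cube root of the cost of searching the latent space.

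**Notation.** The positive constants $c,C$ may change between lines. We write $|\mathcal K|$ for the volume or cardinality of a set, and $*$ for convolution.

## 2 BACKGROUND

For $\theta=(\alpha,\beta)$, $x\in\mathbb R^d$ and $y\in\mathbb R^{d_y}$, let
$$p_\theta(x,y)=p_\alpha(x)\,\mathcal N(y;g_\beta(x),\sigma^2I),\qquad p_\alpha(x)=e^{-U_\alpha(x)}/Z(\alpha),$$
with $Z(\alpha)<\infty$. Put $\phi_y(\theta,x)=-\log p_\theta(x,y)$.

### 2.1 Maximum marginal likelihood estimation

We observe $M$ independent draws from the marginal $p^\circ=p_{\theta^\circ}(y)$. Let $\theta_\star$ maximise their marginal likelihood. Consider EBIPLA with exact prior expectations, $N$ particles per observation and step size $h\le2/(\mu+L)$. Under **A1** and **A2** below, Theorem 1 of Marks et al. (2025) states that, for every dataset,
$$\mathbb E[\|\theta_k-\theta_\star\|^2]^{1/2}\le(1-\mu h)^kC_0+1.65\frac L\mu\sqrt{h\Big(d+\frac{d_\theta}{MN}\Big)}+\sqrt{\frac{d_\theta}{\mu MN}}.\tag{1}$$
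Here $C_0$ is an initial Wasserstein distance, recalled in Appendix B.2. Their assumption **A3** bounds the conditional bias and standard deviation of an estimate of $\mathbb E_{p_\alpha}[\nabla_\alpha U_\alpha]$, in mean square, by constants that we call $\delta$ and $\varsigma$. We do not impose **A3**.

### 2.2 The oracle model

An *$(M,Q)$-algorithm* knows the decoder and all constants in the assumptions. It receives the observations and makes at most $Q$ adaptive queries
$$(\alpha,x)\mapsto\big(U_\alpha(x),\nabla_\alpha U_\alpha(x),\nabla_xU_\alpha(x)\big).$$
Randomisation and all other computation are free. The model covers EBIPLA with any black-box prior sampler, including chains started from the data.

## 3 THE CONSTRUCTION AND THE ALGORITHM

### 3.1 Hidden wells and decoys

We first describe the lower bound informally. The latent space has room for about $\rho^{d/2}$ separated energy wells, and we occupy about $K$ of these sites at random. Each well has a label $s$ and mass proportional to $e^{\alpha s}$. Its shape does not depend on $\alpha$. A label can thus be frequent in the data either because $\alpha$ favours it or because many wells carry it. Learning $\alpha$ requires counting wells.

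Blind queries find about $QK/\rho^{d/2}$ wells. The data contain about $M^2/K$ pairs that share a well. We hide these pairs among many collisions in *decoy* wells of label $0$, so that only about $M\min(M,Q)/K$ of them can be recognised. Both ways of counting fail when
$$M\min(M,Q)\ll K\ll\rho^{d/2}/Q.$$

To obtain **A1** and **A2**, we make the wells wide enough that the Hessian of $U$ is nearly zero. The decoder supplies unit curvature in $x$. A nearly Gaussian distribution of labels makes $\log Z$ supply unit curvature in $\alpha$.

### 3.2 A collision-based estimator

The unnormalised marginal $q_\theta(y)=Z(\alpha)p_\theta(y)$ is a strongly log-concave integral, so it can be estimated from queries. We compare candidate densities $f=q_\theta/z$ in pairs.

Let $\mathcal K$ be a region holding most of the data, let $\kappa$ be the $\mathcal N(0,I/4)$ density, and let $\tau>0$. For candidates $f,f'$, put
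$$H=\mathbf 1_{\mathcal K}\,\frac{f-f'}{2(\tau+f+f')},\qquad F=\frac{2H}{f+f'}.$$
Take disjoint groups of observations $Y_1,\dots,Y_m$ and $Y'_1,\dots,Y'_n$, with $n\le m$. Draw $\tilde Y_i\sim\kappa(\cdot-Y_i)$, and draw $V_1,\dots,V_R$ uniformly from $\mathcal K$. Define
$$\hat D(f,f')=\frac1n\sum_{j\le n}F(Y'_j)\Big[\tau+\frac1m\sum_{i\le m}\kappa(Y'_j-Y_i)\Big]-\frac1n\sum_{i\le n}H(\tilde Y_i)-\frac{\tau|\mathcal K|}R\sum_{l\le R}H(V_l).\tag{2}$$
This statistic is antisymmetric in $(f,f')$. We say that $f$ *beats* $f'$ if its computed value is positive.

> **Algorithm 1.**
> 1. Use one further observation to build a finite grid of candidates $(\theta,z)$.
> 2. For each grid parameter, estimate $q_\theta$ once at each point $Y'_j,\tilde Y_i,V_l$ that lies in $\mathcal K$.
> 3. Return the parameter of a candidate that beats every candidate whose parameter is more than $\varepsilon/2$ from its own. Return $0$ if there is none.

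Appendix B.3 specifies the tuning. The $m$ kernel centres cost no queries.

## 4 NONASYMPTOTIC ANALYSIS

### 4.1 Assumptions

Rescaling $(\theta,x)$ multiplies $\mu$ and $L$ by a common factor. We therefore fix $0<\mu<1<L$, which covers every condition number above one.

**A1** (Strong convexity). For every $y$, the function $\phi_y$ is $\mu$-strongly convex in $(\theta,x)$.

**A2** (Smoothness). For every $y$, the gradient of $\phi_y$ in $(\theta,x)$ is $L$-Lipschitz.

**A4** (Scale). The true parameter satisfies $\|\theta^\circ\|\le\Delta$ and $\mathbb E_{p_{\alpha^\circ}}\|X\|^2\le\rho d$.

For $\Delta\ge1$ and $\rho\ge3$, let $\mathcal M(d,\rho,\Delta)$ be the set of instances that satisfy these assumptions and have at most $d_\theta$ parameters. The data dimension is unrestricted.

### 4.2 The lower bound

**Theorem 1.** *There are $c,C>0$, depending only on $\mu,L$, with the following property. Let $d,M,Q,\Delta\ge1$ and $\rho\ge C$ satisfy*
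$$MQ\min(M,Q)\le e^{-C\Delta^2}\Big(\frac{c\rho}{\log\rho}\Big)^{d/2}.\tag{3}$$
*Then there is a finite family $\mathcal H\subset\mathcal M(d,\rho,\Delta)$ such that every $(M,Q)$-algorithm has*
$$\mathbb P(|\hat\theta-\theta^\circ|\ge\Delta)\ge2/5$$
*on some member of $\mathcal H$. Each member has a scalar parameter $\theta=\alpha$, a $C^\infty$ energy and the decoder $\mathcal N(x,I)$.*

*Proof.* See Appendix B.1. ∎

**Remark 1.** The output $\hat\theta=0$ has error at most $\Delta$, so under (3) no algorithm reliably improves on it. The proof still applies if the latent variables are revealed and each query returns all derivatives of $U$. Decoder parameters can be included by taking $g_\beta(x)=(x,\beta)$. ⋄

**Corollary 1.** *There are $\rho,c,d_0$, depending only on $\mu,L$, such that the following holds. For $d\ge d_0$, $\Delta=c\sqrt d$ and $M\le e^d$, some family $\mathcal H\subset\mathcal M(d,\rho,\Delta)$ has these properties.*

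1. *For $\varepsilon\in(0,1)$, EBIPLA with exact prior expectations and $N=\mathcal O(\varepsilon^{-2})$ achieves $\mathbb E[|\theta_k-\theta_\star|^2]^{1/2}\le\varepsilon$ on every member, in $\mathcal O(d\varepsilon^{-2}\log(2d/\varepsilon))$ iterations.*
2. *Every algorithm with at most $e^d$ queries has $\mathbb E[|\hat\theta-\theta_\star|^2]^{1/2}\ge\Delta/2$ on some member.*
3. *Let $j\ge1$ be an integer. Every estimator of the prior expectation at $\alpha=0$ that uses the data and at most $e^d/j$ queries has $\delta^2+\varsigma^2/j\ge\Delta^2/4$ on some member.*

*Expectations include the data, and bias and variance are conditional on the data.*

*Proof.* See Appendix B.2. ∎

In the worst case, therefore, a prior sampler of polynomial cost has bias at least of order $\sqrt d$ or exponentially large variance.

### 4.3 The matching upper bound

**Theorem 2.** *There is $C$, depending only on $\mu,L,d_\theta,\Delta$, with the following property. Let $d\ge1$, $\rho\ge3$, $\varepsilon\in(0,1]$ and $\Gamma=2^d\varepsilon^{-1}\log\rho$. If*
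$$\min(M,Q)\ge\Gamma^C\quad\text{and}\quad MQ\min(M,Q)\ge\Gamma^C\rho^{d/2},\tag{4}$$
*then Algorithm 1 is an $(M,Q)$-algorithm with $\mathbb P(\|\hat\theta-\theta^\circ\|\le\varepsilon)\ge9/10$ on every instance in $\mathcal M(d,\rho,\Delta)$.*

*Proof.* See Appendix B.3. ∎

The product in (4) comes from the variance of (2). Up to powers of $\Gamma$, the collision term contributes $1/(mn\tau)$. The budgets allow $m\approx M$, $n\approx\min(M,Q)$ and $\tau\approx Q/\rho^{d/2}$.

**Corollary 2.** *Fix $\mu,L,d_\theta,\Delta$ and $a,b>0$. Let $M=\lceil\rho^{ad}\rceil$ and $Q=\lceil\rho^{bd}\rceil$. The following hold for all sufficiently large $\rho$, uniformly in $d$.*

- *If $a+b+\min(a,b)<1/2$, every algorithm errs by at least $\Delta$ with probability at least $2/5$ on some instance.*
- *If $a+b+\min(a,b)>1/2$, there is $c>0$, independent of $d$ and $\rho$, such that Algorithm 1 errs by at most $\rho^{-cd}$ with probability at least $9/10$ on every instance.*

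*Proof.* In the first case, (3) holds for large $\rho$. In the second, take $\varepsilon=\rho^{-cd}$. Then $\Gamma\le\rho^{2cd}$ for large $\rho$, so (4) holds if $c$ is small. ∎

## 5 RELATED WORKS

**Interacting particle algorithms.** Kuntz et al. (2023) and Akyildiz et al. (2023) develop particle methods for models whose joint density can be evaluated. Marks et al. (2025) extend them to unnormalised priors. Corollary 1 separates the two settings exponentially under the same convexity assumptions.

**Hardness of learning unnormalised models.** Montanari (2015) and Bresler et al. (2014) prove hardness for estimators that see only sufficient statistics. Pabbaraju et al. (2023) prove hardness of evaluating the likelihood in a family that score matching learns efficiently. Koehler et al. (2022) and Lee et al. (2022) give lower bounds for score matching and for noise-contrastive estimation with Gaussian noise. Theorem 1 applies to all black-box estimators with access to the full data.

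**Non-log-concave sampling.** Hiding a well is an established source of query lower bounds (Lee et al., 2018). For smooth potentials and constant accuracy, He and Zhang (2025) obtain a sampling lower bound of roughly $(c\rho/\log\rho)^{(d-1)/2}$ and an upper bound of $\rho^{\mathcal O(d)}$. We borrow their well radius. A few observations reveal a single hidden well, so that construction does not give a lower bound for learning from data.

**Sum estimation.** The closest antecedent of the trade-off is discrete. Motwani et al. (2007) and Beretta and Tětek (2021) show that about $n^{1/3}$ weighted and uniform draws are necessary and sufficient to estimate a sum of $n$ weights. The idea of balancing collisions against uniform probes comes from this line of work. There, each draw reveals its weight. Here, observations and evaluations have separate budgets, which leads to the decoys and the factor $\min(M,Q)$. Our estimator must also work without knowing which weight function generated the data.

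**Other ingredients.** Treating the normalising constant as a free parameter follows Gutmann and Hyvärinen (2010). The weights in (2) resemble those of bridge sampling (Meng and Wong, 1996). Selection by pairwise tests goes back to Le Cam and Birgé, and Poissonisation is standard in distribution testing.

## 6 CONCLUSION

Strong convexity and smoothness of the joint model do not make LEBMs efficiently learnable from a black-box energy, even with well-specified data. For a fixed number of bounded parameters, we have identified the threshold for $MQ\min(M,Q)$ to leading exponential order. An efficient guarantee without the bias term needs a further hypothesis, such as an isoperimetric inequality for the prior.

At fixed accuracy, our bounds differ by a factor $(C\log\rho)^{d/2+C}$. We have not optimised the dependence on $d_\theta$ or $\Delta$. The lower bound is a worst-case statement and does not address particular neural network energies.

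# Supplementary Material

## A Preliminary results

Fix an instance in $\mathcal M(d,\rho,\Delta)$. In this appendix, constants depend only on $\mu,L,d_\theta,\Delta$. Expectations and norms $\|\cdot\|_4$ of functions of $y$ are taken under $p^\circ$.

**Lemma 1.** *The decoder is affine, $g_\beta(x)=Ax+B\beta+g_0$, with $\|A\|,\|B\|\le\sigma\sqrt L$.*

*Proof.* For every $y$, the function $\phi_y-\phi_0=(\|y\|^2-2\langle y,g_\beta(x)\rangle)/(2\sigma^2)$ has a $2L$-Lipschitz gradient. Letting $y\to\infty$ along each axis shows that $g$ is affine.

The Hessian of $\phi_y$ in $\beta$ is $B^\top B/\sigma^2$, which bounds $B$. If a unit vector $e$ had $\|Ae\|^2>\sigma^2L$, then $U_\alpha$ would be concave on every line in direction $e$. This would force $Z(\alpha)=\infty$. ∎

Replace $y$ by the projection of $(y-g_0)/\sigma$ onto the range of $[A,B]$. This changes $\phi_y$ only by a term independent of $(\theta,x)$. We may therefore assume that $\sigma=1$, $g_0=0$ and $d_y\le d+d_\theta$.

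**Lemma 2.** *Let $\|\theta\|\le\Delta$, $\vartheta=\theta-\theta^\circ$ and $w_\theta=p_\theta/p^\circ$. Then:*

1. *$\|w_\theta-1\|_4+\|w_\theta^{-1}-1\|_4\le C\|\vartheta\|$.*
2. *There is a constant $c_0\in(0,1/100]$ such that $\mathbb P(|\log(aw_\theta)|\ge c_0\|\vartheta\|)\ge3c_0$ for all $a>0$.*
3. *$\mathbb E\|\theta_\star-\theta^\circ\|^2\le Ld_\theta/(\mu^2M)$.*

*Proof.* Marginals of log-concave functions are log-concave by Prékopa's theorem, so $\log p_\theta(y)+\mu\|\theta\|^2/2$ is concave. Integrals of log-convex functions are log-convex by Hölder's inequality, so $\log p_\theta(y)+L\|\theta\|^2/2$ is convex. In particular, the score $\xi=\nabla_\theta\log p_{\theta^\circ}(Y)$ exists. For every $\vartheta$,
$$\langle\vartheta,\xi\rangle-L\|\vartheta\|^2/2\le\log w_{\theta^\circ+\vartheta}\le\langle\vartheta,\xi\rangle.$$
Since likelihood ratios have mean one, $\mathbb Ee^{\langle\vartheta,\xi\rangle}\le e^{L\|\vartheta\|^2/2}$.

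Part 1 follows from these bounds, $\|\vartheta\|\le2\Delta$, and $|w^{\pm1}-1|\le|\log w|e^{|\log w|}$. The bound on the moment generating function also gives $\mathbb E\xi=0$ and $\operatorname{Cov}\xi\preceq LI$. Strong concavity bounds $\mu\|\theta_\star-\theta^\circ\|$ by the norm of the average score, which proves part 3.

For part 2, assume $\vartheta\ne0$. Strong concavity gives $p_\theta^2\ge e^{\mu\|\vartheta\|^2}p^\circ p_{\theta+\vartheta}$, so $\operatorname{Var}w_\theta\ge\mu\|\vartheta\|^2$. For independent copies $w,w'$ of $w_\theta(Y)$,
$$\mathbb E(w-w')^2\ge2\mu\|\vartheta\|^2,\qquad\mathbb E(w-w')^4\le C\|\vartheta\|^4.$$
By the Paley–Zygmund inequality, $|w-w'|\ge\sqrt\mu\|\vartheta\|$ with probability at least some $c>0$. By Markov's inequality, $\max(w,w')\le4/c$ except with probability $c/2$. When both events hold, $|\log w-\log w'|\ge c\sqrt\mu\|\vartheta\|/4$. One of $|\log(aw)|$ and $|\log(aw')|$ is then at least half as large. A union bound finishes the proof. ∎

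**Lemma 3.** *The ratio $u=(\kappa*p^\circ)/p^\circ$ satisfies $u\ge2^{-d_y}$ and $\mathbb Eu^4\le2^{d_y}$.*

*Proof.* The densities $p^\circ$ and $\kappa*p^\circ$ are Gaussian mixtures with the same mixing law and with variances $1$ and $5/4$. Comparing components gives the first bound. By joint convexity of $(a,b)\mapsto a^4/b^3$, it suffices to prove the second for one component. For one component, the integral equals $(16\sqrt5/25)^{d_y}$. ∎

Let $\Pi$ be the projection onto the range of $A$, and put
$$\mathcal K=\{y:\|\Pi y\|\le C_1\sqrt{\rho d},\ \|y-\Pi y\|\le C_1\}.$$
The kernel of $\Pi$ has dimension at most $d_\theta$. By Lemma 1, **A4** and Markov's inequality, a large constant $C_1$ gives
$$\mathbb P(Y\notin\mathcal K)\le c_0,\qquad1\le|\mathcal K|\le(C\rho)^{d/2}.\tag{5}$$
For the upper bound on the volume, a ball of radius $r$ in dimension $j\le d$ has volume at most $(2\pi er^2/j)^{j/2}$, and $(d/j)^j\le e^d$.

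**Lemma 4.** *Let $\|\theta\|\le\Delta$, $y\in\mathcal K$ and $\zeta,\zeta'\in(0,1]$. With $\Gamma^C\zeta^{-2}\log(2/\zeta')$ queries, one can estimate $\log q_\theta(y)$ to within $\zeta$, except with probability $\zeta'$.*

*Proof.* We have $q_\theta(y)=\int e^{-\Psi}$, where $\Psi=\phi_y(\theta,\cdot)-\log Z(\alpha)$ is available from the oracle. Integration by parts under the posterior gives $\mathbb E\nabla_x\phi_Y(\theta^\circ,X)=0$. Hence
$$\|\nabla\Psi(0)\|\le\mathbb E\big[L(2\Delta+\|X\|)+\sqrt L\|y-Y\|\big]\le C\sqrt{\rho d}.$$
Gradient descent therefore finds $\hat x$ with $\|\nabla\Psi(\hat x)\|\le1$ in $C\log(\rho d)$ steps.

Let $\Psi_-(x)=\Psi(\hat x)+\langle\nabla\Psi(\hat x),x-\hat x\rangle+\mu\|x-\hat x\|^2/2$. Use importance sampling from the Gaussian proportional to $e^{-\Psi_-}$, whose normalising constant is known. The weights $e^{\Psi_--\Psi}$ lie in $[0,1]$. By Jensen's inequality, their mean is at least $\exp(-\frac L2\mathbb E\|x-\hat x\|^2)\ge e^{-Cd}$. Hoeffding's inequality completes the proof. ∎

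## B Proofs

### B.1 Proof of Theorem 1

Let $\eta>0$ be a sufficiently small constant, depending only on $\mu,L$. In this proof, $\mathcal O(\cdot)$ and $\lesssim$ hide universal constants, while $c,C$ may depend on $\eta$. Let $\gamma$ be the standard normal density on $\mathbb R$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The two hypotheses are indexed by $b\in\{-1,+1\}$ and have $\theta^\circ=b\Delta$.

**Step 1: Labels.** Put
$$M'=\frac M{\eta^4},\qquad\lambda=\frac{\eta^2}{\min(M',Q)},\qquad T=\frac{\Delta+\sqrt d+\sqrt{\log M'}}\eta,$$
$$\psi(t)=\Delta t\,\chi(t/T),\qquad G(t)=12T^2\chi(t/(2T)).$$
We may take $c\le1$ and $C\ge3$ in the theorem. Then (3) gives $\Delta^2+\log M\le d\log\rho$, so $T^2/(d\log\rho)$ is bounded in terms of $\eta$ alone.

The function $\psi$ is odd, $|\psi(t)|\le\Delta|t|$, and $\psi''=\mathcal O(\eta)$. Since $G\ge0$ and $G''=\mathcal O(1)$, we have $(G')^2\lesssim G$. Thus $e^{-G}$ is $\mathcal O(1)$-Lipschitz.

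The label set is $\mathcal J=\{s\in\eta\mathbb Z:G(s)\ge\eta\}$. It lies in $(-4T,4T)$ and has at most $9T/\eta$ elements. For $s\in\mathcal J$, define
$$m_s=\eta\gamma(s)(1-e^{-G(s)}),\qquad K_s=\begin{cases}M'm_0,&s=0,\\ e^{\Delta|s|}\big(M'm_s/\lambda+T/\eta^4\big),&s\ne0,\end{cases}$$
$$w_s=m_s/K_s,\qquad K_s^b=K_se^{-b\psi(s)}.$$
Here $w_s$ will be the mass of one well and $K_s^b$ the expected number of wells with label $s$. The definitions give $|\log w_s|\lesssim T^2$.

By symmetry, $K=\sum_sK_s^b$ does not depend on $b$. It satisfies
$$K\lesssim e^{2\Delta^2}M'/\lambda+T^2\eta^{-5}e^{8\Delta T}\le Ce^{d+C\Delta^2}M\min(M,Q).\tag{6}$$
The last step uses $T^2\le e^{2\Delta T}$ and $10\Delta T\le C\Delta^2+d+\log M'$.

**Step 2: The energy.** Let $t(x)=x_1/\sqrt\rho$ and define the background energy
$$W(x)=\frac{\|x\|^2}{2\rho}+\frac d2\log(2\pi\rho)+G(t(x)).$$
Let $\mathcal B$ be the centred ball of radius $\sqrt{\rho d}/2$. On $\mathcal B$ we have $|t|\le T$, $G(t)=12T^2$ and $|W|\le Cd\log\rho$.

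For a radius $r\ge T/\eta$, define $E_s$ by
$$\int_{\|z\|\le r}e^{-E_s-\eta\|z\|^2/2}\,\mathrm dz=w_s.$$
By a Chernoff bound, the mass of $\mathcal N(0,I/\eta)$ outside this ball is at most
$$2^{d/2}e^{-\eta r^2/4}\le e^{-12T^2}.\tag{7}$$
Hence $|E_s|\le Cd\log\rho$, uniformly in $r$. We can therefore choose $r=C_r\sqrt{d\log\rho}$, with $C_r$ depending only on $\eta$, such that $r\ge T/\eta$ and $|E_s|+|W|\le\eta r^2$ on $\mathcal B$. Take $\rho$ large enough that $\rho\ge\eta^{-2}$ and $8r\le\sqrt{\rho d}$.

The set of *sites* $\mathcal V$ is a maximal $4r$-separated subset of the centred ball of radius $\sqrt{\rho d}/4$. Comparing volumes gives $|\mathcal V|\ge(\sqrt{\rho d}/(16r))^d$. By (6), the constants in (3) can be chosen so that
$$QK/|\mathcal V|\le\eta.\tag{8}$$

Under $\mathbb P_b$, each site $v$ independently receives the label $\omega_v=s$ with probability $K_s^b/|\mathcal V|$, and is otherwise empty. Let $\hat K_s$ be the number of sites labelled $s$. Call $\omega$ *good for $b$* if $|\hat K_s/K_s^b-1|\le\eta$ for all $s$. We have $K_0\gtrsim\eta^{-3}$, and $K_s^b\ge T/\eta^4$ for $s\ne0$. Chebyshev's inequality and a union bound give $\mathbb P_b(\text{good})=1-\mathcal O(\eta)$.

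A labelled site $v$ has a *well* $\{\|x-v\|<2r\}$ and a *core* $\{\|x-v\|\le r\}$. The wells are disjoint subsets of $\mathcal B$. On a well with label $s$, put $\chi_v=\chi(\|x-v\|/r)$ and
$$U_0=W+\chi_v\big[E_s+\eta\|x-v\|^2/2-W\big],\qquad S=t+\chi_v(s-t).$$
Elsewhere put $U_0=W$ and $S=t$. Finally, set
$$U_\alpha=U_0-\alpha t-a(\alpha)(S-t),\qquad a(\alpha)=\alpha\chi(\eta\alpha/T).$$
For $|\alpha|\le T/\eta$, this equals $U_0-\alpha S$. The map from $\omega$ to $U$ does not involve $b$.

The family $\mathcal H$ consists of these energies, with $\theta^\circ=b\Delta$ and $\omega$ good for $b$. We fix such a pair in Steps 3–5.

**Step 3: The Hessian of $U$ is $\mathcal O(\eta)$.** We have $\|\nabla\chi_v\|\lesssim1/r$, $\|\nabla^2\chi_v\|\lesssim1/r^2$ and $\|\nabla^2W\|\lesssim1/\rho$. On a well, the bracket defining $U_0$ has size $\mathcal O(\eta r^2)$, gradient $\mathcal O(\eta r)$ and Hessian $\mathcal O(\eta)$. Thus $\|\nabla^2U_0\|\lesssim\eta$. Also,
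$$|S-t|\le5T,\qquad\|\nabla(S-t)\|\lesssim\frac Tr+\frac1{\sqrt\rho}\lesssim\eta,\qquad\|\nabla^2(S-t)\|\lesssim\frac T{r^2}+\frac1{r\sqrt\rho}\lesssim\frac{\eta^2}T.$$
Finally, $\|\nabla t\|\le\eta$, $|a|\le2T/\eta$, $|a'|\lesssim1$ and $|a''|\lesssim\eta/T$. The full Hessian of $U$ in $(\alpha,x)$ therefore has operator norm $\mathcal O(\eta)$ everywhere.

**Step 4: $(\log Z)''=1+\mathcal O(\eta)$ on $\mathbb R$.** On a well,
$$e^{-U_0}\le e^{-W}+e^{-E_s-\eta\|x-v\|^2/2}.$$
We have $\int_{\mathcal B}e^{-W}\le e^{-12T^2}$ and $\sum_s\hat K_sw_s\lesssim e^{\Delta^2/2}$. By (7), the parts of the wells outside their cores have total $e^{-U_0}$-mass $\mathcal O(e^{-11T^2})$. The image of $e^{-U_0}\mathrm dx$ under $S$ is therefore
$$\nu=\gamma e^{-G}\,\mathrm dt+\sum_{s\in\mathcal J}\frac{\hat K_s}{K_s^b}\,m_se^{-b\psi(s)}\delta_s+\nu_{\rm err}.\tag{9}$$
Here $\delta_s$ is a point mass, and $\nu_{\rm err}$ is a signed measure on $[-4T,4T]$ with total variation $\mathcal O(e^{-11T^2})$.

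Let $\nu'=\nu/(\gamma e^{-b\psi})$. On $[-4T,4T]$ we have $\gamma e^{-b\psi}\ge e^{-9T^2}$. Also, $G=12T^2$ wherever $\psi\ne0$, so $e^{-G+b\psi}=e^{-G}+\mathcal O(\eta)$. Since $e^{-G}$ is Lipschitz, every $s\in\eta\mathbb Z$ satisfies
$$\nu'([s,s+\eta))=\eta e^{-G(s)}+\eta(1-e^{-G(s)})+\mathcal O(\eta^2)=\eta(1+\mathcal O(\eta)).\tag{10}$$
This includes $s\notin\mathcal J$, where $1-e^{-G(s)}\le\eta$.

*Suppose $|\alpha|\le T/\eta$.* Under $p_\alpha$, the law of $S$ is proportional to $e^{-f}\nu'$, where $f(t)=t^2/2+b\psi(t)-\alpha t$. We have $f''=1+\mathcal O(\eta)$. Let $t_0$ minimise $f$, and put
$$h_j(t)=(2\pi)^{-1/2}(t-t_0)^je^{f(t_0)-f(t)},\qquad j=0,1,2.$$
These functions satisfy $|h_j|+|h_j'|\lesssim e^{-(t-t_0)^2/8}$. Summing over the intervals in (10) gives $\int h_j\,\mathrm d\nu'=\int h_j\,\mathrm dt+\mathcal O(\eta)$. The latter integrals equal $1,0,1$, up to $\mathcal O(\eta)$. Consequently,
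$$Z(\alpha)=e^{-f(t_0)}(1+\mathcal O(\eta)),\quad\mathbb E_{p_\alpha}S=t_0+\mathcal O(\eta),\quad(\log Z)''=\operatorname{Var}_{p_\alpha}S=1+\mathcal O(\eta).\tag{11}$$

*Suppose $|\alpha|>T/\eta$.* Outside the slab $\{|t|\le4T\}$, the function $e^{-\alpha^2/2-U_\alpha}$ is the Gaussian density $\mathcal N(\alpha\sqrt\rho\,e_1,\rho I)$, and $-\partial_\alpha U=t$.

Inside the slab, $(U_0-U_\alpha)/\alpha$ is a convex combination of $t$ and $S$. Hence $U_0-U_\alpha\le4T|\alpha|$ there, and also $|\partial_\alpha U|\lesssim T$. By (9), $Z(0)\lesssim e^{\Delta^2/2}$. The slab therefore has mass $\mathcal O(e^{-\alpha^2/4})$ under both $e^{-\alpha^2/2-U_\alpha}$ and the Gaussian.

It follows that the moments of order $0,1,2$ of $-\partial_\alpha U-\alpha$ under $e^{-\alpha^2/2-U_\alpha}$ are $1,0,1$, up to $\mathcal O(\alpha^2e^{-\alpha^2/4})=\mathcal O(\eta)$. With Step 3,
$$(\log Z)''=\operatorname{Var}_{p_\alpha}(\partial_\alpha U)-\mathbb E_{p_\alpha}\partial_\alpha^2U=1+\mathcal O(\eta).$$

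Now $\phi_y=U_\alpha(x)+\log Z(\alpha)+\|y-x\|^2/2+\text{const}$ has Hessian $I+\mathcal O(\eta)$ everywhere. Thus **A1** and **A2** hold for small $\eta$.

**Step 5: The latent draws lie in the cores.** At $\alpha=b\Delta$ we have $f(t)=t^2/2$ near zero, so (11) gives $Z(b\Delta)=1+\mathcal O(\eta)$. The probability of missing all cores is at most a constant times
$$e^{4\Delta T-11T^2}+\int\gamma(t)e^{\Delta|t|-G(t)}\,\mathrm dt\lesssim e^{-T^2}\le\eta/M.\tag{12}$$
The wells contribute at most $\rho d/4$ to $\mathbb E\|X\|^2$. Their complement contributes at most a constant times
$$\rho\int(t^2+d-1)\gamma(t)e^{\Delta|t|-G(t)}\,\mathrm dt\lesssim\rho de^{-T^2}.$$
This proves **A4**.

**Step 6: Reduction to independent sites.** Draw $\omega\sim\mathbb P_b$. Give each site with label $s$ an independent Poisson count $n_v$ with mean
$$\lambda_s^b=M'w_se^{b\Delta s},$$
and give empty sites the count zero. By construction, $\lambda_0^b=1$, and $\lambda_s^b\le\lambda$ for $s\ne0$.

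List each site $n_v$ times, shuffle the list and keep its first $M$ entries, padding with zeros if it is too short. To each entry, add an independent vector with density proportional to $e^{-\eta\|z\|^2/2}\mathbf 1_{\|z\|\le r}$. Then add the decoder noise.

The mean $\lambda_s^b$ is $M'$ times the unnormalised mass of the core at $\alpha=b\Delta$. For good $\omega$, the total count is thus Poisson with mean $M'(1+\mathcal O(\eta))$, and it is at least $M$ with probability $1-\mathcal O(\eta)$. On that event, the latent points are independent draws from $p_{b\Delta}$ conditioned on the cores. By (12), the simulated data are within total variation $\mathcal O(\eta)$ of the true data.

The answer to a query depends only on the label of the site, if any, at distance less than $2r$. It therefore suffices to study algorithms that see all the counts and adaptively uncover $Q$ sites.

**Step 7: Indistinguishability.** The pairs $(\omega_v,n_v)$ are independent across sites. Negating all labels exchanges the two hypotheses, so the counts have the same law under both. Let $\epsilon_j$ be the total variation distance between the two conditional laws of $\omega_v$ given $n_v=j$.

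Conditioning on a zero count can only make an empty site more likely. Hence $\epsilon_0\le K/|\mathcal V|$.

For $j\ge1$, the conditional probability of label $s$ is proportional to
$$\pi_s^b\,e^{-\lambda_s^b}(\lambda_s^b)^{j-1},\qquad\text{where }\pi_s^b=K_s^b\lambda_s^b/M'=m_se^{b(\Delta s-\psi(s))}.\tag{13}$$
We have $\pi_s^b=m_s$ for $|s|\le T$, and
$$\sum_{|s|>T}\pi_s^b\lesssim e^{-T^2/4}\le\lambda,\qquad\sum_s\pi_s^b\lesssim1.$$
For every $j\ge1$, the decoy label $0$ has weight $m_0/e\gtrsim\eta$ in (13) under both hypotheses. For $j\ge2$, the other labels have total weight $\mathcal O(\lambda)$. For $j=1$, the two weight vectors differ by $\mathcal O(\lambda)$ in $\ell^1$. Thus $\epsilon_j\lesssim\lambda/\eta$ for all $j\ge1$.

Run the algorithm under both hypotheses with the same counts and the same internal randomness. Couple each newly uncovered label maximally. Given the counts, labels are independent, so earlier answers do not affect the law at a new site. The expected number of sites with a positive count is $\mathcal O(M')$. By (8), the two runs differ with probability at most
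$$Q\epsilon_0+\mathcal O(\lambda/\eta)\min(Q,M')=\mathcal O(\eta).$$

Hence $\mathbb P_+(\hat\theta\le0)+\mathbb P_-(\hat\theta>0)\ge1-\mathcal O(\eta)$. For some $b$, the error is at least $\Delta$ with probability at least $1/2-\mathcal O(\eta)$. Discarding labellings that are not good and returning to the true data costs a further $\mathcal O(\eta)$. For small $\eta$, some member of $\mathcal H$ therefore has error probability at least $2/5$. ∎

### B.2 Proof of Corollary 1

Let $c,C$ be the constants of Theorem 1. Fix $\rho\ge C$ with $c\rho/\log\rho\ge e^8$. Take $\Delta=\sqrt{d/C}$ and $Q=\lfloor e^d\rfloor$. Then (3) holds. Every algorithm has root mean square error at least $3\Delta/5$ for $\theta^\circ$ on some member of $\mathcal H$. Lemma 2(3) and the triangle inequality give part 2 for large $d$.

At $\alpha=0$ we have $t_0=-b\Delta$ in (11). The prior expectation of $\partial_\alpha U=-S$ is therefore $\theta^\circ+\mathcal O(\eta)$. The average of $j$ conditionally independent runs of its estimator is an $(M,Q)$-algorithm. This average estimates the prior expectation with mean square error at most $\delta^2+\varsigma^2/j$. The triangle inequality gives part 3 for large $d$.

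For part 1, start at $\theta_0=0$ and $X_0^{m,n}=y_m$. The constant $C_0$ in (1) is the $W_2$ distance from this point to the law proportional to $e^{-\Phi}$, where
$$\Phi(\theta,z)=\sum_{m,n}\phi_{y_m}(\theta,\sqrt{MN}z^{m,n}),\qquad z^{m,n}=X^{m,n}/\sqrt{MN}.$$
This potential is $MN\mu$-strongly convex in dimension $1+MNd$. Bounding the distance to its minimiser by the gradient, and the spread about the minimiser by strong convexity, gives
$$C_0\le\frac1\mu\Big(\frac1M\sum_m\|\nabla\phi_{y_m}(0,y_m)\|^2\Big)^{1/2}+\sqrt{\frac{d+1}\mu}.$$
The Fisher information identity in $\theta$ and integration by parts in $x$ give $\mathbb E\|\nabla\phi_Y(\theta^\circ,X)\|^2\le L(d+1)$. Since $\mathbb E\|Y-X\|^2=d$, assumption **A2** yields $\mathbb EC_0^2=\mathcal O(d)$. Now apply (1) with $h$ a small multiple of $\varepsilon^2/d$ and $N$ a large multiple of $\varepsilon^{-2}$. ∎

### B.3 Proof of Theorem 2

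We use the conventions of Appendix A. Since $\Gamma\ge2$, constants and powers of $2^{d_y}$ are bounded by powers of $\Gamma$. Put $\zeta=\Gamma^{-C_2}$ and $\Xi=\Gamma^{C_3}$, and set
$$m=\lfloor M/3\rfloor,\quad R=\min\big(\lfloor Q/\Gamma^{C_4}\rfloor,\lceil\Xi^2|\mathcal K|\rceil\big),\quad n=\min(m,R),\quad\tau=\frac R{\Xi|\mathcal K|}.$$
We choose $C_2,C_3,C_4$ large in this order, and then the constant in (4). By (4) and (5), for either value of the minimum defining $R$,
$$n\ge\Xi,\qquad mn\tau\ge\Xi.\tag{14}$$

**Step 1: Candidates.** Take a $\zeta$-net of $\{\|\theta\|\le\Delta\}$ with at most $(3\Delta/\zeta)^{d_\theta}$ points. Let $Y_0$ be the reserved observation, and return $0$ if $Y_0\notin\mathcal K$. For each net point, compute an estimate $\hat\ell_\theta$ of $\log q_\theta(Y_0)$ to within $1$, with total failure probability at most $0.01$. The candidates are the pairs $(\theta,z)$ with
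$$\log z\in\zeta\mathbb Z\cap\big[\hat\ell_\theta-2,\ \hat\ell_\theta+2+\log(100|\mathcal K|)\big].$$
Their number is at most a power of $\Gamma$ that does not depend on $C_3$ or $C_4$.

Let $\tilde\theta$ be a net point within $\zeta$ of $\theta^\circ$. We always have $p_{\tilde\theta}\le1$. By Lemma 2(1),
$$\mathbb P\big(Y_0\in\mathcal K,\ p_{\tilde\theta}(Y_0)<1/(100|\mathcal K|)\big)\le0.01+C\zeta.$$
Since $\log Z(\tilde\alpha)=\log q_{\tilde\theta}(Y_0)-\log p_{\tilde\theta}(Y_0)$, with probability at least $0.96$ some candidate $(\tilde\theta,z)$ has $|\log z-\log Z(\tilde\alpha)|\le\zeta$.

Condition on such a grid. Write $f$ for this candidate and $w=f/p^\circ$. Then
$$\|w-1\|_4+\|w^{-1}-1\|_4\le C\zeta\le1.\tag{15}$$
Fix a candidate $f'$ whose parameter is more than $\varepsilon/2$ from $\tilde\theta$, and hence at least $\varepsilon/4$ from $\theta^\circ$. We first analyse (2) with exact values of $q$.

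**Step 2: The mean.** With $u$ as in Lemma 3,
$$\mathbb E\hat D(f,f')=\int(\tau+up^\circ)(Fp^\circ-H)=D+\int(\tau+up^\circ)F\,(p^\circ-f),\tag{16}$$
where
$$D=\frac12\int_{\mathcal K}\frac{(\tau+up^\circ)(f+f')}{\tau+f+f'}\Big(\frac{f-f'}{f+f'}\Big)^2.$$
The first fraction is a convex combination of $f+f'$ and $up^\circ$. It is therefore at least $p^\circ\min(w,u)$. The squared fraction equals $\tanh^2(\frac12\log(f/f'))$.

By Lemma 2(2), (5) and (15), the event
$$Y\in\mathcal K,\qquad|\log(f'/p^\circ)|\ge c_0\varepsilon/4,\qquad|\log w|\le c_0\varepsilon/8$$
has probability at least $c_0$ when $C_2$ is large. On this event $\min(w,u)\ge2^{-d_y}$, and so
$$D\ge D_0:=c\,2^{-d_y}\varepsilon^2.$$

Since $|F|\le1/(\tau+f)$, the last integral in (16) has absolute value at most
$$\mathbb E|w-1|+\mathbb E\big[u|w^{-1}-1|\big]\le C2^{d_y}\zeta.$$
Choose $C_2$ so that this is at most $D_0/4$. Then $\mathbb E\hat D(f,f')\ge3D/4$.

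**Step 3: The variance.** The first term of (2) averages $\Upsilon(Y_i,Y'_j)$ over all pairs, where
$$\Upsilon(y,y')=F(y')(\tau+\kappa(y'-y)),\qquad|\Upsilon|\le1+\frac{\kappa(y'-y)}{\tau+f(y')}.$$
Expanding the covariances bounds its variance by
$$\frac1m\mathbb E\big[\mathbb E(\Upsilon\mid Y)^2\big]+\frac1n\mathbb E\big[\mathbb E(\Upsilon\mid Y')^2\big]+\frac1{mn}\mathbb E\Upsilon^2.$$
We have $|\mathbb E(\Upsilon\mid Y')|\le1+u/w$ and $|\mathbb E(\Upsilon\mid Y)|\le1+\kappa*w^{-1}$. Jensen's inequality gives $\mathbb E(\kappa*w^{-1})^2\le\mathbb E[u/w^2]$. Since $\kappa\le1$,
$$\mathbb E\Upsilon^2\le2+2\int\frac{u\,(p^\circ)^2}{(\tau+f)^2}\le2+\frac2\tau\mathbb E[u/w].$$
By Hölder's inequality, Lemma 3 and (15), each of $\mathbb E[u^2/w^2]$, $\mathbb E[u/w^2]$ and $\mathbb E[u/w]$ is at most $C2^{d_y}$. By (14), the first term of (2) has variance at most
$$C2^{d_y}\Big(\frac1n+\frac1{mn\tau}\Big)\le\frac{C2^{d_y}}\Xi.$$

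The second term has variance at most $1/n$, because $|H|\le1/2$. For the third term, put
$$\Lambda=\int_{\mathcal K}\frac{\tau(f+f')}{\tau+f+f'}.$$
Where $f'\le3f$, the integrand is at most $4f$. Elsewhere, the squared fraction in $D$ is at least $1/4$. Hence $\Lambda\le4\int f+8D\le8(1+D)$. The third term therefore has variance at most
$$\frac{\tau|\mathcal K|}R\int\tau H^2\le\frac\Lambda\Xi.$$

The variance of a sum of three terms is at most three times the sum of their variances. By Chebyshev's inequality,
$$\mathbb P\big(|\hat D-\mathbb E\hat D|>D/4\big)\le\frac{C2^{d_y}(1+D)}{\Xi D^2}\le\frac{\Gamma^C}\Xi.\tag{17}$$

**Step 4: Inexact evaluations and their cost.** Use Lemma 4 to estimate every required $\log q_\theta$ to within $1/\Xi$, with total failure probability at most $0.01$. There are at most $3R$ evaluation points per net point, and $\log R\le\log\lceil\Xi^2|\mathcal K|\rceil$. Including Step 1, the cost is at most $R\Gamma^{C_4}\le Q$ for a suitable $C_4$.

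If these evaluations succeed, the values of $F$ and $H$ on $\mathcal K$ change by at most
$$\frac C{\Xi(\tau+f+f')}\qquad\text{and}\qquad\frac{C(f+f')}{\Xi(\tau+f+f')},$$
respectively. The change in (2) is then bounded by a nonnegative function of the sampled points whose mean is at most
$$\frac C\Xi\big(2+\mathbb E[u/w]+\Lambda\big)\le\frac{C2^{d_y}(1+D)}\Xi.$$
By Markov's inequality, this function exceeds $D/4$ with probability at most $\Gamma^C/\Xi$.

**Step 5: Selection.** The exponents $C$ in (17) and in Step 4 do not depend on $C_3$. Choose $C_3$ so that these failure probabilities, summed over all candidates $f'$, total at most $0.01$.

With probability at least $0.94$, the candidate $f$ then exists and beats every candidate whose parameter is more than $\varepsilon/2$ from $\tilde\theta$. Thus $f$ is an eligible output of Algorithm 1. The computed statistic is antisymmetric, so none of those distant candidates is eligible. The output therefore satisfies $\|\hat\theta-\theta^\circ\|\le\varepsilon/2+\zeta\le\varepsilon$. ∎
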